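# How Much of the Savings Can a Uniform Flexibility Price Return to Shiftable Demand?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform flexibility price pays shiftable loads for deviating from their baselines, while their energy is billed at the baseline spot price. We ask what share of the generation savings such a price can guarantee to loads if no load may profit from understating its flexibility. We study a single-bus market with $T$ intervals, at least $T^2$ loads, and continuous, strictly increasing marginal costs. For generic markets under efficient dispatch, a positive share can be guaranteed if and only if no set of intervals has two baseline prices on each side of the price at which that set would clear under unlimited shifting. This criterion always holds with three intervals and can fail with four. The impossibility covers discontinuous and randomized prices. We then quantify it in a five-interval market with quadratic costs. If the dispatch may forgo a fraction $\varepsilon$ of the savings, the best share there is $\varepsilon^{1+o(1)}$ with randomization, and vanishes faster than every power of $\varepsilon$ without it.

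## 1 INTRODUCTION

Moving consumption from expensive hours to cheap ones lowers generation cost and absorbs renewable output. A market operator can dispatch only the flexibility that loads declare, so these savings depend on how loads are paid.

Werner, Wierman and Low [1] showed that spot pricing can leave a load worse off for offering flexibility. Their remedy restricts the dispatch, bills energy at the baseline price, and pays for deviations at a uniform, time-varying *flexibility price*. Inflexible loads then cannot free-ride, and offering flexibility is never worse than offering none. They close by asking for a flexibility price that aligns individual and social objectives.

A load can also offer *part* of its flexibility. Consider a single load with baseline $(1,2,3)$. Energy is free and abundant in interval 1 and costs 3 per unit in interval 2. In interval 3, the first 2.5 units cost 1 each and further units cost 2. The load can move one unit into interval 1 from either other interval. The mechanism of [1] is revenue neutral, so the load's net payment equals the generators' revenue under any of its flexibility prices. That payment falls from 12 to 9 if the load offers both moves. It falls to 8 if the load conceals the move from interval 2.

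One might hope to repair this by changing the dispatch, the price, or the amount paid out. Giving loads no net reward removes the incentive to withhold, but also removes the reason to participate. This leads to our question: *what share of the savings can a uniform flexibility price return to loads without ever rewarding withholding?*

**Contributions.** We answer this question for single-bus markets with continuous, strictly increasing marginal costs and at least $T^2$ loads. Shares are measured in the worst case over the loads' offers.

First, we identify the obstruction. A set of intervals is *split* if levelling its prices would lower at least two of them and raise at least two. In a generic market with a split set, no positive share is compatible with efficient dispatch, and the attainable share tends to zero as the dispatch approaches efficiency (Theorem 3.2).

Second, we prove the converse. Every market without a split set has an efficient mechanism with a positive, market-dependent share (Theorem 4.1). The two results classify all generic markets.

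Third, we determine the exponent of the trade-off between share and efficiency in a five-interval quadratic market (Theorem 5.1). In that market, revenue neutrality in the sense of [1] forces an efficiency loss bounded away from zero.

**Related work.** Our results connect to three lines of research: strategic load shifting, uniform pricing of multi-interval dispatch, and monotone surplus sharing.

The closest work is [1], which supplies the model and proves the participation guarantee described above. Brenner et al. [2, 3] study a price-making flexible consumer under marginal pricing, and the simulations in [3] attribute most of the lost savings to withholding. These papers analyze particular pricing rules. Our bounds hold for all uniform flexibility prices.

Guo, Chen and Tong [4] show that uniform prices cannot in general give price-taking generators dispatch-following incentives in a rolling-window market. Recent work examines when uniform prices can at least recover bid costs in that setting [5, 6]. These obstructions concern the prices that support one given dispatch. In our one-shot convex market, marginal prices support every efficient dispatch, and the obstruction appears only when different profiles of offers are compared.

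In exchange economies, a trader may gain under competitive prices by destroying part of an endowment [7], and Postlewaite [8] studies such manipulation for general mechanisms. Withholding flexibility is analogous to destruction, because unoffered flexibility has no private value. In cost sharing, Aumann–Shapley prices violate the corresponding axiom of demand monotonicity, which has been analyzed for rules that are additive in the cost function [9, 10]. We assume no additivity, continuity or symmetry. Our positive results use a cycle-exchange argument in the style of Granot and Veinott [11].

## 2 MARKET MODEL

We use the single-bus, one-shot market of [1], written in deviations from a fixed, known baseline.

### 2.1 Market participants

There are $T$ intervals and $M\ge T^2$ loads. Changing total demand in interval $t$ by $z_t$ changes generation cost by $C_t(z_t)$, where $C_t(0)=0$. Throughout, the marginal cost $m_t=C_t'$ is a continuous, strictly increasing bijection of $\mathbb R$, with inverse $q_t$. The baseline price is $\pi^0_t=m_t(0)$.

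Load $j$ offers bounds $l_j,u_j\in\mathbb R^T_+$ and is indifferent among the deviations in
$$F_j=\{\Delta\in\mathbb R^T:\ -l_j\le\Delta\le u_j,\ \mathbf 1^\top\Delta=0\}.$$
A *profile* lists the offers of all loads. A *dispatch* chooses $\Delta_j\in F_j$ for each $j$. Its aggregate is $z=\sum_j\Delta_j$, and it saves $W(z)=-\sum_tC_t(z_t)$.

Let $V$ be the largest saving at a given profile, and let $\bar V<\infty$ be the maximum of $W$ over all zero-sum vectors. A dispatch is *efficient* if it saves $V$. The efficient aggregate $z^*$ is unique by strict convexity, and it defines the profile's *spot prices* $\pi_t=m_t(z_t^*)$.

By first-order optimality, a dispatch is efficient exactly when each $\Delta_j$ is a cheapest point of $F_j$ at the marginal costs that the dispatch induces. Convexity also gives, for every dispatch,
$$V-W(z)\ \ge\ \sum_j\Big(\pi^\top\Delta_j-\min_{\Delta\in F_j}\pi^\top\Delta\Big).\tag{1}$$

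### 2.2 Market mechanism

A *mechanism* assigns to each profile a dispatch and a flexibility price $\kappa\in\mathbb R^T$, possibly at random. As in [1], load $j$ buys its energy at $\pi^0$ and receives $\kappa^\top\Delta_j$. Its gain over the baseline is
$$g_j=-p^\top\Delta_j,\qquad p:=\pi^0-\kappa .$$
We call $p$ the *net price* and write $G_j=\mathbb E\,g_j$. We do not impose the sign conditions that [1] places on $\kappa$.

**Definition 2.1.** A mechanism is *admissible* if the following hold at every profile.

1. *No reward for withholding:* $G_j$ does not increase when load $j$ lowers any of its bounds.
2. *Participation:* $g_j\ge0$ for all $j$ in every outcome.
3. *Funding:* $\sum_jg_j\le W(z)$ in every outcome.

It is *$\varepsilon$-efficient* if $\mathbb E\,W\ge(1-\varepsilon)V$ at every profile. It has *share* $\rho$ if $\sum_jG_j\ge\rho V$ at every profile.

Funding means that the operator has no deficit when generators are held at their baseline profits. Our negative results use it only through $\sum_jg_j\le\bar V$. Since $p$ can be rescaled, a bounded subsidy would change only their constants.

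Without a uniform price the problem is easy. The classical rule that adds the loads in a fixed order and pays each its increment to $V$ meets all three conditions with share one.

We will use one symmetry. *Reflection* replaces $C_t(z)$ by $C_t(-z)$, exchanges $l_j$ with $u_j$, and negates all deviations and prices. It preserves savings and gains.

## 3 WITHHOLDING INCENTIVES

### 3.1 Split sets

For a nonempty set $R$ of intervals, let $Q_R=\sum_{t\in R}q_t$. The *levelling price* $\lambda_R$ is the root of $Q_R$. It is the common price that results from unlimited shifting within $R$.

**Definition 3.1.** The set $R$ is *split* if at least two of its intervals have $\pi^0_t>\lambda_R$ and at least two have $\pi^0_t<\lambda_R$. A market is *generic* if distinct nonempty sets have distinct levelling prices.

Adding almost any vector of constants to the marginal costs makes a market generic. Indeed, for $t\in R\setminus R'$, the $t$-th constant strictly increases $\lambda_R$ and does not affect $\lambda_{R'}$. When $m_t(z)=\pi^0_t+z$, levelling prices are averages, so $\pi^0=(8,4,2,1)$ gives a generic market with a split set.

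**Theorem 3.2.** *Consider a generic market with a split set. For every $\rho>0$ there is an $\varepsilon>0$ such that no admissible $\varepsilon$-efficient mechanism has share $\rho$. In particular, no admissible efficient mechanism has a positive share.*

The idea is as follows. A load with spare capacity equalizes the spot prices of two intervals. To deter it from withholding, the mechanism must keep their net prices apart. When the spot price of a third interval crosses their common level, its net price must jump across this gap. Two other loads can cause such crossings repeatedly by withholding small amounts in turn, and deterring all of these deviations costs more than the entire savings.

### 3.2 The cost of deterring withholding

A *simple load* $t\to t'$ of capacity $x$ has $l_{j,t}=u_{j,t'}=x$ and all other bounds zero. It moves an amount $y\in[0,x]$ from $t$ to $t'$ and gains $y(p_t-p_{t'})$.

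Fix $\delta>0$. The *probes* on $R$ are simple loads of capacity $\delta$, one for each ordered pair of distinct intervals in $R$. At a given profile, write $t\succ t'$ if $\pi_t-\pi_{t'}\ge2\delta$.

Fix an admissible $\varepsilon$-efficient mechanism with share $\rho$. Call an outcome *good* if $V-W\le\delta^2$. Let $\theta$ bound the probability of a bad outcome at every profile. By Markov's inequality we may take
$$\theta=\varepsilon\bar V/\delta^2.\tag{2}$$
For a deterministic mechanism with $\varepsilon\bar V\le\delta^2$ we may take $\theta=0$.

In the next three lemmas, every profile contains the probes on $R$, and all offers vanish outside $R$.

**Lemma 3.3.** *Let $t,t'\in R$ and $t\succ t'$. In a good outcome, every simple load $t\to t'$ of capacity $x$ moves at least $x-\delta/2$, and $p_t\ge p_{t'}$.*

*Proof.* All terms on the right of (1) are nonnegative, so $2\delta(x-y)\le\delta^2$. In particular, the probe $t\to t'$ moves a positive amount. Its participation constraint gives $p_t\ge p_{t'}$. ∎

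**Lemma 3.4.** *Let $|R|\ge3$, and let load $j$ be a simple load $c\to d$ of capacity $x\ge\delta$. Suppose that $c\succ t\succ d$ for all other $t\in R$, and that $\|z\|_1\le2Z$ for every dispatch. Then*
$$G_j\ge\frac{x}{2Z}\,(\rho V-\theta\bar V).$$

*Proof.* In a good outcome, $p_c\ge p_t\ge p_d$ on $R$, and load $j$ moves at least $x/2$. Since $z$ sums to zero, the total gain satisfies
$$-p^\top z\le Z(p_c-p_d)\le 2Zg_j/x .$$
Bad outcomes contribute at most $\theta\bar V$ to the expected total gain, which is at least $\rho V$. ∎

**Lemma 3.5.** *Let $a,b,c,d\in R$ be distinct, and let loads 1, 2, 3 be the simple loads $a\to b$, $a\to c$, $c\to d$. Consider profiles $A_1,B_1,\dots,A_n,B_n$ at which their capacities satisfy $x_1,x_2\in[k,K]$ and $x_3\le K$, where $4n\delta\le k$. Suppose that:*

- *$B_i$ is obtained from $A_i$ by lowering $x_1$, and $A_{i+1}$ from $B_i$ by lowering $x_2$;*
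- *$a\succ b\succ c$ at every $A_i$;*
- *$a\succ c\succ b$ and $d\succ b$ at every $B_i$.*

*Put $\zeta=1-\delta/k$. Then at every $A_i$,*
$$x_1G_2\ge\zeta x_2G_1-K\theta\bar V.\tag{3}$$
*If moreover $G_3\ge\mu\ge0$ at every $B_i$, then*
$$G_2(A_1)\ge n\Big(\frac{k^2\mu}{2K^2}-2\theta\bar V\Big).\tag{4}$$

*Proof.* Put $s_1=p_a-p_b$ and $s_2=p_a-p_c$. In a good outcome at any of these profiles, Lemma 3.3 gives $s_e\ge0$ and $\zeta x_es_e\le g_e\le x_es_e$ for $e=1,2$.

At $A_i$ it also gives $s_2\ge s_1$, and hence $x_1g_2\ge\zeta x_2g_1$.

At $B_i$ it gives $p_b\le\min\{p_c,p_d\}$, so
$$s_1-s_2\ge\max\{0,p_c-p_d\}\ge g_3/K .$$
Hence $x_2g_1\ge\zeta(x_1g_2+k^2g_3/K)$.

In a bad outcome, each of these two conclusions fails by at most $K\bar V$. Taking expectations proves (3) and shows that, at $B_i$,
$$x_2G_1\ge\zeta\,(x_1G_2+k^2\mu/K)-K\theta\bar V.\tag{5}$$

Let $\Psi_i$ be the value of $x_1G_2$ at $A_i$, and let $\Psi_{n+1}=0$. Withholding is not rewarded, so $x_2G_1$ is at least as large at $A_i$ as at $B_i$, and $x_1G_2\ge\Psi_{i+1}$ at $B_i$. Combining these facts with (3) and (5) gives
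$$\Psi_i\ge\zeta^2(\Psi_{i+1}+k^2\mu/K)-2K\theta\bar V .$$
Since $\zeta^{2n}\ge1-2n\delta/k\ge1/2$, iteration yields $\Psi_1\ge nk^2\mu/(2K)-2nK\theta\bar V$. Finally, $G_2(A_1)\ge\Psi_1/K$. ∎

### 3.3 Proof of Theorem 3.2

Let $R$ be split and put $\lambda=\lambda_R$. Let $c$ and $d$ have the highest and lowest baseline prices in $R$. By genericity they are unique and $\lambda_{\{c,d\}}\ne\lambda$. After a reflection, we may assume $\lambda_{\{c,d\}}<\lambda$.

Choose $b\in R\setminus\{d\}$ with $\pi^0_b<\lambda$. The set $H=R\setminus\{b,c,d\}$ is nonempty, and we choose $a\in H$. Fix $\ell$ with $\max\{\pi_b^0,\lambda_{\{c,d\}}\}<\ell<\lambda$.

*The profiles.* For $\beta,\gamma\in[\ell,\lambda)$, let $P(\beta,\gamma)$ consist of the following offers.

1. Load 1 is $a\to b$ with capacity $x_1=q_b(\beta)$.
2. Load 2 is $a\to c$ with capacity $x_2=Q_{\{c,d\}}(\gamma)$.
3. Load 3 is $c\to d$ with capacity $K$.
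4. Load 4 has both bounds equal to $K$ on $H$ and zero elsewhere.

Here $x_1,x_2\ge k:=\min\{q_b(\ell),Q_{\{c,d\}}(\ell)\}>0$. We choose $K$ larger than $x_1$, $x_2$ and every deviation used below. These quantities are bounded independently of $\beta$ and $\gamma$.

Because $Q_R(\lambda)=0$, we have $Q_H(\lambda)<-x_1-x_2<0$. Thus $Q_H(h)=-x_1-x_2$ for some $h\in(\lambda,\lambda_H)$. Dispatch loads 1 and 2 fully, let load 3 move $q_d(\gamma)>0$, and let load 4 level the marginal costs on $H$. The resulting marginal costs are
$$\pi_t=h\ \ (t\in H),\qquad\pi_b=\beta,\qquad\pi_c=\pi_d=\gamma.\tag{6}$$
Each load is at a cheapest point of its offer, so these are the spot prices.

*A deviation for load 3.* Fix $\xi\in(0,K)$ with $m_c(-\xi)>\lambda_H$ and $m_d(\xi)<\pi^0_b$. This is possible because $\lambda_H\le\max_{t\in H}\pi^0_t<\pi^0_c$ and $\pi^0_d<\pi^0_b$. Let $P'(\beta,\gamma)$ be the profile in which load 3 lowers its capacity to $\xi$.

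Dispatch loads 1 and 3 fully, leave load 2 idle, and level $H$ at the price $h'\in(\lambda,\lambda_H)$ with $Q_H(h')=-x_1$. Then
$$\pi_c>h'>\pi_b>\pi_d,\tag{7}$$
so this dispatch is efficient. Load 3 alone can save $v_0:=-C_c(-\xi)-C_d(\xi)>0$, so $V\ge v_0$.

*Adding probes.* Now add the probes on $R$ to all these profiles. This uses $|R|(|R|-1)+4\le M$ loads, and the remaining loads offer nothing. For $\delta\le1$ we have $\|z\|_1\le2Z$, with $Z$ depending only on the market.

At each fixed profile, the spot prices converge to those above as $\delta\to0$. To see this, note that any limit point of the efficient aggregates is feasible without probes and saves at least the optimum without probes. It is therefore the unique efficient aggregate.

*The contradiction.* Put $\mu=\xi\rho v_0/(4Z)$, and choose $n$ with $nk^2\mu/(4K^2)>\bar V$. Choose levels
$$\lambda>\beta_1>\gamma_1>\beta_2>\dots>\gamma_n>\beta_{n+1}\ge\ell,$$
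and set $A_i=P(\beta_i,\gamma_i)$ and $B_i=P(\beta_{i+1},\gamma_i)$.

Take $\delta\le\min\{1,\xi,k/(4n)\}$ so small that the strict price inequalities given by (6) and (7) hold with margin $2\delta$ at the finitely many profiles $A_i$, $B_i$ and $P'(\beta_{i+1},\gamma_i)$. Then use (2) to choose $\varepsilon$ with
$$\theta\bar V\le\min\{\rho v_0/2,\ k^2\mu/(8K^2)\}.$$

Lemma 3.4 gives $G_3\ge\mu$ at $P'(\beta_{i+1},\gamma_i)$. Withholding is not rewarded, so $G_3\ge\mu$ at $B_i$. Lemma 3.5 now gives $G_2(A_1)\ge nk^2\mu/(4K^2)>\bar V$, contradicting participation and funding. ∎

## 4 INCENTIVIZING FLEXIBILITY

We next show that split sets are the only obstruction to a positive share.

### 4.1 A design for markets without split sets

The design needs a rule for choosing among efficient dispatches. Form a network with a node for each interval and each load. Include arcs $(t,j)$ of capacity $l_{j,t}$ and $(j,t)$ of capacity $u_{j,t}$. A nonnegative flow $f$ that is conserved at the load nodes gives the dispatch $\Delta_{j,t}=f(j,t)-f(t,j)$, and every dispatch arises this way.

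The *canonical flow* is the unique lexicographic minimizer of
$$\Big(\sum_tC_t(z_t),\ \sum_ef(e),\ \sum_ef(e)^2\Big).\tag{8}$$

Suppose that no set is split, and let $\lambda$ be the levelling price of the whole horizon. If all baseline prices are equal, then $V\equiv0$, and we dispatch nothing and set $p=0$. Otherwise, after a reflection, exactly one interval $w$ has $\pi^0_w<\lambda$. Choose $\tau>0$ with $m_w(\tau)<m_t(-\tau)$ for all $t\ne w$, and put
$$v=\tau m_w(\tau)-C_w(\tau)>0,\qquad\alpha=\min\Big\{1,\frac{\tau v}{q_w(\lambda)\bar V}\Big\}.$$
The mechanism is defined recursively.

1. Compute $\bar y_j=\min\{u_{j,w},\sum_{t\ne w}l_{j,t}\}$, the most that load $j$ can move into $w$. Let $U=\sum_j\bar y_j$.
2. If $U=0$, run the mechanism for the intervals other than $w$ and multiply its net price by $\alpha$.
3. If $U>0$, dispatch the canonical flow. Set $p_t=0$ for $t\ne w$, and set
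$$p_w=\begin{cases}-\alpha V/U,&U\le\tau,\\-\alpha\bar V/\tau,&U>\tau.\end{cases}$$

**Theorem 4.1.** *In a market without a split set, this deterministic mechanism is admissible and efficient. It has a positive share that depends only on the cost functions.*

*Proof.* See Appendices A and B. ∎

Together with Theorem 3.2, this gives the classification.

**Corollary 4.2.** *A generic market has an admissible efficient mechanism with a positive share if and only if it has no split set. Every market with $T\le3$ has such a mechanism, and some markets with $T=4$ do not.*

### 4.2 One-way dispatch

The design in [1] fixes in advance the intervals in which loads may increase consumption. Such a restriction can sacrifice savings, but it removes the obstruction.

**Proposition 4.3.** *Partition the intervals into nonempty sets $\mathcal T$ and $\mathcal T^c$, with every baseline price in $\mathcal T$ below every baseline price in $\mathcal T^c$. Allow increases only in $\mathcal T$ and decreases only in $\mathcal T^c$. Some admissible deterministic mechanism attains the largest saving under this restriction and returns at least a positive, market-dependent fraction of that saving.*

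*Proof.* See Appendix B. ∎

## 5 CASE STUDY

We now determine, analytically, how much share a small loss of efficiency can buy in one explicit market.

### 5.1 Setup

There are five intervals and one generator, whose cost of producing $x$ in any interval is $x^2/2$. Baseline demand is $(D+2,D+1,D,D-1,D-2)$ for a large constant $D$. Deviations sum to zero, so we may subtract $D$ from all prices and write
$$C_t(z)=(3-t)z+z^2/2,\qquad\pi^0=(2,1,0,-1,-2),\qquad\bar V=5.$$
Let $\rho_{\rm rand}(\varepsilon)$ be the supremum of the shares of admissible $\varepsilon$-efficient mechanisms. Define $\rho_{\rm det}(\varepsilon)$ in the same way for deterministic mechanisms.

### 5.2 Results

**Theorem 5.1.** *In this market, for all sufficiently small $\varepsilon>0$,*
$$\frac{\varepsilon}{200}\le\rho_{\rm rand}(\varepsilon)\le\varepsilon\,e^{7\sqrt{\ln(1/\varepsilon)}},\qquad\rho_{\rm det}(\varepsilon)\le e^{-\ln^2(1/\varepsilon)/50}.$$

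*Proof.* See Appendix C. ∎

The lower bound comes from a lottery. With probability $1-\varepsilon$ it dispatches efficiently and gives no reward. Otherwise it opens a market between just two intervals. The upper bound shows that no mechanism improves on this lottery by a power of $\varepsilon$.

The theorem also applies to the budget rule of [1], in which the generator is paid its marginal cost on all output and the operator breaks even.

**Corollary 5.2.** *In this market there is an $\varepsilon_0>0$ such that no $\varepsilon_0$-efficient mechanism satisfies conditions 1 and 2 of Definition 2.1 and is revenue neutral in this sense in every outcome.*

*Proof.* The generator's revenue is twice its cost, so revenue neutrality means $\sum_jg_j=2W(z)$. Halving $p$ would give an admissible $\varepsilon_0$-efficient mechanism with share $1-\varepsilon_0$. For small $\varepsilon_0$ this contradicts Theorem 5.1. ∎

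Every cost saving in this market lowers the loads' total spot bill. The difficulty therefore persists even when flexibility benefits the demand side as a whole.

## 6 CONCLUSION

A uniform flexibility price can make participation safe. Making full disclosure safe as well, while dispatching efficiently and guaranteeing loads part of the savings, is possible in a generic market of our model exactly when there is no split set.

These are worst-case results. They assume strictly increasing marginal costs and an energy price fixed at its baseline value. The efficiency thresholds in our proofs are very small, and the positive shares in Section 4 may be small too. It remains open to find the best share when no efficiency target is imposed, and to determine the exact deterministic rate in Theorem 5.1.

## A LEMMAS FOR THEOREM 4.1

The *throughput* of load $j$ is $\sum_tf(j,t)$. We use the conformal decomposition theorem [12]: every circulation is a positive combination of signed simple cycles, each agreeing in sign with the circulation on every arc it uses.

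**Lemma A.1.** *In any market, raising a load's bounds does not lower its throughput in the canonical flow.*

*Proof.* Let $f$ and $f'$ be the canonical flows before and after load $j$ raises its bounds. Join each interval $t$ to a new root by an arc carrying $z_t$, of either sign. Then $f-f'$ is a circulation.

Suppose that $j$ has larger throughput in $f$. Some cycle $\Gamma$ in a conformal decomposition of $f-f'$ then increases that throughput, so it is positive on both of its arcs at $j$.

For small $\eta>0$, the flows $f-\eta\Gamma$ and $f'+\eta\Gamma$ lie between $f$ and $f'$ on every arc. The second is feasible for the new bounds. The first is feasible for the old bounds, because it does not exceed $f$ on any arc at $j$.

Each objective $\phi$ in (8) is separable and convex in the arc flows, so
$$\phi(f-\eta\Gamma)+\phi(f'+\eta\Gamma)\le\phi(f)+\phi(f').$$
Applying this to the three objectives in order shows that both perturbed flows are lexicographically optimal. This contradicts uniqueness. ∎

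**Lemma A.2.** *In the setting of Section 4.1, let $y_j=\Delta_{j,w}$ and $Y=\sum_jy_j$ in the canonical flow. Then:*

1. *$0\le y_j\le\bar y_j$ and $Y\le q_w(\lambda)$.*
2. *$y_j$ does not decrease when load $j$ raises its bounds.*
3. *If $U\le\tau$, then $y_j=\bar y_j$ for all $j$.*
4. *If $U>\tau$, then $Y>\tau$ and $V\ge v$.*

*Proof.* Let $L$ be the set of intervals with the lowest spot price. That price is at most $\lambda$, since $\sum_tz_t=0=\sum_tq_t(\lambda)$. Hence $z_t\le0$ on $L\setminus\{w\}$.

By efficiency, a load that takes flow from $L$ sends flow only to $L$. Therefore $\sum_{t\in L}z_t\ge0$. If $w\notin L$, then $z_t=0$ throughout $L$, so the lowest price equals $\lambda$. All prices then equal $\lambda$, contradicting $w\notin L$. Thus $w\in L$ and $Y\le q_w(\lambda)$.

The support of $f$ has no directed cycle, since cancelling one would improve the second objective in (8). A maximal directed path in the support that starts in $L$ visits only intervals in $L$. Once it has entered an interval, it must end at an interval with $z_t>0$, which can only be $w$. In particular, no flow leaves $w$, since it would return there. So $y_j=f(j,w)\ge0$, proving statement 1.

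Suppose that $y_j<u_{j,w}$ and $f(j,t)>0$ for some $t\ne w$. Efficiency forces $t\in L$, so the support contains a path from $j$ through $t$ to $w$. Moving a little flow from this path to the arc $(j,w)$ preserves $z$ and improves the second objective, which is impossible. Thus, whenever $y_j<u_{j,w}$, the throughput of $j$ equals $y_j$. If raising its bounds lowered $y_j$, it would therefore lower its throughput. Lemma A.1 gives statement 2.

Suppose that $Y\le\tau$. Any $t\in L\setminus\{w\}$ would have $z_t\ge-Y\ge-\tau$, and hence
$$\pi_t\ge m_t(-\tau)>m_w(\tau)\ge\pi_w .$$
So $L=\{w\}$, and efficiency forces $y_j=\bar y_j$ for all $j$. Since $Y\le U$, this proves statement 3 and the first claim of statement 4.

Finally, efficiency gives $\pi^\top z\le0$, so
$$V\ge\sum_t\big(z_tm_t(z_t)-C_t(z_t)\big).$$
Each term is nonnegative by convexity, and the term for $w$ is at least $v$ when $Y>\tau$. ∎

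## B PROOFS OF THEOREM 4.1 AND PROPOSITION 4.3

*Proof of Theorem 4.1.* We use induction on $T$. The case of equal baseline prices, which includes $T=1$, is trivial. Deleting $w$ creates no split set, so the smaller market has an admissible efficient mechanism with some share $\rho'\in(0,1]$.

There are three regimes.

- If $U=0$, the canonical dispatch does not use $w$, so the smaller market has the same value $V$. The total gain lies in $[\alpha\rho'V,\alpha V]$.
- If $0<U\le\tau$, then $g_j=\alpha V\bar y_j/U$. The total gain is $\alpha V$.
- If $U>\tau$, then $g_j=\alpha\bar Vy_j/\tau$. By Lemma A.2, the total gain is at least $\alpha\bar V\ge\alpha V$ and at most $v\le V$.

This proves efficiency, participation, funding and share $\alpha\rho'$.

Now let load $j$ raise its bounds. None of $V$, $\bar y_j$ and $U$ decreases. If the regime is unchanged, $g_j$ does not decrease. This follows from induction in the first regime, from the formula in the second, and from Lemma A.2 in the third.

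If the change leaves the first regime, then $j$ is the only load with $\bar y_j>0$. It receives the entire new payout, which is at least the entire old payout.

It remains to consider a move from the second regime to the third. Use primes for the new profile, and let $U_{-j}=U-\bar y_j$. Then $y_j'\ge Y'-U_{-j}>\tau-U_{-j}$. Since $U\le\tau$,
$$\frac{y_j'}{\tau}\ge1-\frac{U_{-j}}{\tau}\ge\frac{\bar y_j}{U}.$$
Together with $\bar V\ge V$, this gives $g_j'\ge g_j$. ∎

*Proof of Proposition 4.3.* Set the forbidden bounds to zero and dispatch the canonical flow. Let $V^\to$ be its saving and $Y$ its total throughput. Put $p_t=-r$ on $\mathcal T$ and $p_t=0$ elsewhere, for a constant $r>0$. Each load gains $r$ times its throughput, so participation holds and Lemma A.1 rules out profitable withholding.

Choose $\tau,\sigma>0$ with $m_{t'}(-\tau)-m_t(\tau)\ge\sigma$ for all $t\in\mathcal T$ and $t'\in\mathcal T^c$. Scaling the dispatch to total throughput $\min\{Y,\tau\}$ shows that $V^\to\ge\sigma\min\{Y,\tau\}$.

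The zero-sum vectors with $W\ge0$ form a bounded set, so $Y=\|z\|_1/2$ is at most a constant $Y_{\max}$. Taking $r=\sigma\min\{1,\tau/Y_{\max}\}$ ensures funding. Convexity gives $V^\to\le(\max_t\pi_t^0-\min_t\pi_t^0)Y$, so the payout $rY$ is at least a fixed positive fraction of $V^\to$. ∎

## C PROOF OF THEOREM 5.1

**Lower bound.** For a pair $t<t'$, put
$$s=t'-t,\qquad x_j=\min\{l_{j,t},u_{j,t'}\},\qquad X=\sum_jx_j,\qquad Y=\min\{X,s/2\}.$$
Let load $j$ move $Yx_j/X$ from $t$ to $t'$, or nothing if $X=0$. Set $p_t=s-Y$ and all other net prices to zero. The saving is $V_{tt'}=sY-Y^2\ge sY/2$, and load $j$ gains $V_{tt'}x_j/X$. This is the classical proportional rule. It is admissible because both $V_{tt'}$ and $x_j/X$ are nondecreasing in $x_j$.

If $X\ge s/2$ for some pair, then $V_{tt'}\ge1/4\ge V/20$. Otherwise, decompose each efficient $\Delta_j$ into transfers from its negative coordinates to its positive ones. A transfer from $t$ to $t'$ has size at most $\min\{l_{j,t},u_{j,t'}\}$, so
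$$V\le-(\pi^0)^\top z^*\le\sum_{t<t'}sX\le2\sum_{t<t'}V_{tt'}.$$
In either case, $\sum_{t<t'}V_{tt'}\ge V/20$.

Run each of the ten pair mechanisms with probability $\varepsilon/10$. With the remaining probability, dispatch efficiently and set $p=0$. This lottery is admissible and $\varepsilon$-efficient, and it has share $\varepsilon/200$.

**Upper bounds.** Fix an admissible mechanism with share $\rho>0$, and use the notation of Section 3.2. We prove that there is an absolute constant $\delta_0\in(0,1)$ such that
$$\delta\le\delta_0\ \text{ and }\ \theta\le\rho/20000\quad\Longrightarrow\quad\rho\le e^{-\ln^2(1/\delta)/10}.\tag{9}$$
The plan is to apply Lemma 3.5 repeatedly, with two loads exchanging roles.

*Step 1: stability of spot prices.* Let $\mathcal F$ be the set of feasible aggregates. In this market, the spot price vector is the point of least Euclidean norm in $\pi^0+\mathcal F$.

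Suppose that new loads are added, with total deviation $e$ in a new efficient dispatch. The new price vector is then the point of least norm in $\pi^0+e+\mathcal F$. The map $x\mapsto x-\operatorname{proj}_{-\mathcal F}(x)$ is nonexpansive, so the prices move by at most $\|e\|_2$.

For the probes on all five intervals, $\|e\|_2\le4\sqrt5\,\delta<9\delta$. Write $\hat\pi$ for the spot prices without probes, and put $h=20\delta$. Then
$$\hat\pi_t-\hat\pi_{t'}\ge h\quad\Longrightarrow\quad t\succ t'.\tag{10}$$

*Step 2: the profiles.* Take the probes and four simple loads $1\to4$, $1\to3$, $3\to5$ and $2\to5$. We label these loads $14,13,35,25$ and give load $e$ capacity $1-\omega_e$, where $0\le\omega_e\le1/2$.

Reflection, combined with the relabelling $t\mapsto6-t$, preserves the market. It exchanges load 14 with load 25 and load 13 with load 35. Every argument below therefore has a mirror image.

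Suppose that $\omega_{13}\ge2\omega_{35}+\omega_{25}$. Without probes, let load 35 move $1-(\omega_{13}-\omega_{25})/2$ and dispatch the other three loads fully. This is feasible and satisfies the optimality conditions, with
$$\hat\pi_1=\omega_{13}+\omega_{14},\quad\hat\pi_2=\omega_{25},\quad\hat\pi_4=-\omega_{14},\quad\hat\pi_3=\hat\pi_5=-\frac{\omega_{13}+\omega_{25}}2.\tag{11}$$

For integers $L\ge0$, put $r_L=10^{-L-2}$ and $\Omega_L=[0,r_L]^4$. Let $\mu_L$ be the infimum of $\min\{G_{13},G_{35}\}$ over $\omega\in\Omega_L$. Let $L^*$ be the largest $L$ with $r_L\ge640\sqrt\delta$. We take $\delta_0$ small enough that $L^*\ge1$.

*Step 3: a first reward.* Starting from any $\omega\in\Omega_0$, let load 14 withhold to $\omega_{14}=1/2$. If the other three coordinates were zero, full dispatch would be efficient without probes, giving
$$\hat\pi=(\tfrac12,0,0,-\tfrac12,0).$$
Restoring those three capacities to one has the same effect on $\mathcal F$ as adding three simple loads of capacity at most $r_0$. By Step 1, the actual $\hat\pi$ is within $3\sqrt2\,r_0<0.05$ of this vector. Hence $1\succ t\succ4$ for $t=2,3,5$.

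Load 14 alone can save $5/4$, and the total capacity is at most $3.5+20\delta\le4$. Lemma 3.4 with $Z=4$ gives $G_{14}\ge(\rho-5\theta)/16$. Since withholding is not rewarded,
$$G_{14}\ge\rho/17\quad\text{throughout }\Omega_0.\tag{12}$$

*Step 4: amplification.* Fix $1\le L\le L^*$ and $\omega\in\Omega_L$. Put
$$r=r_L,\qquad n=\lfloor r/h\rfloor\ge\frac{r}{40\delta},\qquad s=\frac{3r+\omega_{25}}2 .$$
Define a sequence of profiles by successive withholding.

- Obtain $A_1$ from $\omega$ by raising $\omega_{13}$ to $3r$.
- Obtain $B_i$ from $A_i$ by raising $\omega_{14}$ to $s+(2i-1)h$.
- Obtain $A_{i+1}$ from $B_i$ by raising $\omega_{13}$ to $3r+4ih$.

The profiles $A_1,\dots,B_n$ lie in $[0,7r]^4\subseteq\Omega_{L-1}$, and (11) holds at all of them. It gives the following price gaps.

- At $A_1$, $\hat\pi_4-\hat\pi_3\ge r/2\ge h$.
- At every later $A_i$, $\hat\pi_4-\hat\pi_3=h$.
- At every $B_i$, $\hat\pi_3=\hat\pi_5=\hat\pi_4+h$.
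- Throughout, $\hat\pi_1\ge3r$ and $\hat\pi_3,\hat\pi_4\le0$.

Also $4n\delta\le r/5\le1/2$. By (10), Lemma 3.5 applies with $(a,b,c,d)=(1,4,3,5)$, $k=1/2$ and $K=1$. Moreover, $G_{13}(\omega)\ge G_{13}(A_1)$.

For $L=1$, inequalities (3) and (12) give $G_{13}(\omega)\ge\rho/34-5\theta\ge\rho/64$. The mirror argument bounds $G_{35}$, so $\mu_1\ge\rho/64$.

For $L\ge2$, assume inductively that $\mu_{L-1}\ge\rho/64$. Then $10\theta\le\mu_{L-1}/16$. Inequality (4) and its mirror image give
$$\mu_L\ge n\Big(\frac{\mu_{L-1}}8-10\theta\Big)\ge\frac{r_L}{640\,\delta}\,\mu_{L-1}\ge\delta^{-1/2}\mu_{L-1},$$
which also maintains the induction hypothesis.

Funding gives $\mu_{L^*}\le5$, so $\rho\le320\,\delta^{(L^*-1)/2}$. Since $L^*=\ln(1/\delta)/(2\ln10)-O(1)$ and $4\ln10<10$, this proves (9) for a sufficiently small $\delta_0$.

*Step 5: choosing $\delta$.* For a deterministic $\varepsilon$-efficient mechanism, take $\delta=\sqrt{5\varepsilon}$ and $\theta=0$. For small $\varepsilon$, (9) gives
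$$\rho\le e^{-\ln^2(1/(5\varepsilon))/40}\le e^{-\ln^2(1/\varepsilon)/50}.$$

For a randomized $\varepsilon$-efficient mechanism, we may assume $\rho\ge\varepsilon$. Take $\delta^2=10^5\varepsilon/\rho$, so that (2) gives $\theta=\rho/20000$. If $\delta>\delta_0$, then $\rho<10^5\varepsilon/\delta_0^2$. Otherwise, (9) and $\rho\ge\varepsilon$ give $\ln(1/\delta)\le\sqrt{10\ln(1/\varepsilon)}$, and hence
$$\rho=10^5\varepsilon/\delta^2\le10^5\,\varepsilon\,e^{2\sqrt{10\ln(1/\varepsilon)}}.$$
Since $2\sqrt{10}<7$, both bounds are at most $\varepsilon\,e^{7\sqrt{\ln(1/\varepsilon)}}$ for small $\varepsilon$. ∎
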